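# What the self-play criterion asks for in a typical game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Powers and Shoham require a learning algorithm to earn, against a copy of itself, at least the lowest payoff of a Pareto-undominated Nash equilibrium. We ask how much that is in a typical game. We study the covariant games of the GAMUT test suite: $n\times n$ games in which the two payoffs of each outcome are standard normal, with a fixed correlation $\rho\in(-1,1)$. There are three answers as $n$ grows: (a) for any $\rho<0$, with high probability *every* equilibrium has supports of size $\Omega(n)$ and payoffs $O(n^{-1/2})$, so the requirement adds almost nothing to safety; (b) for $\rho>0$ the required payoff is asymptotic to $\max(1,\sqrt2\rho)\sqrt{2\ln n}$; and (c) for $\rho=0$ it has order $\sqrt{\ln n}$, but its leading coefficient remains random.

## 1 Introduction

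Powers and Shoham [11] proposed three criteria for learning in repeated two-player games. An algorithm should approach the best-response payoff against a target class of opponents, the security value $V_{security}$ against any opponent, and a value $V_{selfPlay}$ against itself. They supported the proposal with experiments on games drawn from GAMUT [9].

The first two benchmarks are values of simple optimization problems. The third depends on the entire set of equilibria of the stage game.

**Definition 1** *A player's self-play value $V_{selfPlay}$ is its lowest payoff among the Nash equilibria that no other Nash equilibrium Pareto dominates.*

This benchmark is meant to prevent two learners from settling for a poor outcome. Whether it does so depends on how large it is, and we know of no attempt to determine this for the games on which learners are tested. We take up the question for the GAMUT family in which one parameter measures how well the players' interests agree.

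**Definition 2** *A covariant game with correlation $\rho\in(-1,1)$ is a pair $(A,B)$ of $n\times n$ payoff matrices, for the row and column player respectively. The pairs $(A_{ij},B_{ij})$ are independent and bivariate normal, with mean 0, variance 1 and correlation $\rho$.*

One might expect the self-play value to fall gradually as interests diverge. It collapses instead. Under any fixed negative correlation there are outcomes worth order $\sqrt{\ln n}$ to both players, yet no equilibrium is worth more than order $n^{-1/2}$ to either.

In the next section we review what is known about equilibria of random games. We then state our results, establish two estimates that hold for all strategies at once, and treat the three signs of $\rho$ in turn.

## 2 Previous results on random games

Most earlier results concern pure equilibria. For independent payoffs, one exists with probability tending to $1-1/e$ [5]. Rinott and Scarsini [12] introduced the covariant model. They showed that pure equilibria disappear under negative correlation and become numerous under positive correlation. This does not determine $V_{selfPlay}$, since a mixed equilibrium may be undominated.

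For mixed equilibria with $\rho=0$, McLennan and Berg [8] found the exponential growth rate of their expected number. Bárány, Vempala and Vetta [1] used the geometry of random polytopes to show that an equilibrium with two actions per player exists with high probability. We use their correspondence between equilibria and facets in Section 7. Berg [2] studied correlated games by non-rigorous methods of statistical mechanics. That analysis describes the bulk of the equilibria, whereas Definition 1 depends on the exceptional ones.

At the zero-sum endpoint $\rho=-1$ the equilibrium is unique and solves a linear program. Jonasson [7] proved that its supports have linear size, and Cosson and Massoulié [4] showed that the value fluctuates on the scale $1/n$. For $-1<\rho<0$ the linear program is no longer available. Porter, Nudelman and Shoham [10] found experimentally that covariant games can be hard for algorithms that search small supports first. To our knowledge, no previous theorem bounds the supports or payoffs of all equilibria in this range.

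## 3 The self-play value of a covariant game

Throughout, $\rho$ is fixed, $\lambda=\sqrt{2\ln n}$, and "whp" means with probability tending to 1 as $n\to\infty$. We write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix, and $|\cdot|_1$ for the $\ell_1$ norm. An equilibrium $(x,y)$ has payoffs $t=x^\top Ay$ and $s=x^\top By$. By symmetry it suffices to consider the column player's self-play value.

**Theorem 1** *For each $\rho\in(-1,0)$ there is a constant $C$ such that whp every Nash equilibrium satisfies*
$$|x|,\ |y|,\ |t|,\ |s|\ \le\ C/\sqrt n .$$
*In particular both supports contain at least $n/C^2$ actions, and $|V_{selfPlay}|\le C/\sqrt n$.*

**Theorem 2** *For $\rho\in(0,1)$, $V_{selfPlay}/\lambda\to\max(1,\sqrt2\rho)$ in probability.*

**Theorem 3** *For $\rho=0$, the sequence $V_{selfPlay}/\lambda$ is tight, and every subsequential limit $Z$ in distribution satisfies*
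$$0<Z\le1 \text{ almost surely},\qquad \Pr(Z=1)>0,\qquad \Pr(Z<1)\ge 1/e .$$

To interpret these values, let $V_{joint}$ be the largest payoff that a lottery over outcomes can give to both players.

**Corollary 1** *For $\rho\in(-1,0)$, whp $V_{selfPlay}\le V_{security}+O(n^{-1/2})$, while $V_{selfPlay}/V_{joint}\to0$ in probability. For $\rho\in(0,1)$, this ratio tends in probability to $\max(1,\sqrt2\rho)/\sqrt{1+\rho}$, which exceeds $0.76$.*

Thus, under negative correlation, an algorithm that is safe to within $\epsilon$ automatically meets the self-play requirement to within $\epsilon+O(n^{-1/2})$. Under positive correlation, the requirement asks for more than three quarters of what full cooperation could provide. Theorem 1 also implies that, for $\rho<0$, enumerating all supports in order of size takes $2^{\Omega(n)}$ steps whp.

We will use two elementary facts. First, the game is almost surely nondegenerate, so it has finitely many equilibria and the two supports of each have equal size. Second, call an equilibrium the *favorite* if it maximizes $t$, with ties broken in favor of larger $s$. The favorite is undominated, and it dominates every equilibrium with smaller $s$. Hence **$V_{selfPlay}$ is the value of $s$ at the favorite.**

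## 4 Two uniform estimates

We rely on three standard facts about independent standard normal variables [6, 13].

- A 1-Lipschitz function of them deviates from its mean by more than $z$ in a given direction with probability at most $e^{-z^2/2}$.
- A $k\times l$ matrix of them has expected operator norm at most $\sqrt k+\sqrt l$. In particular $\|A\|,\|B\|\le3\sqrt n$ whp.
- (Gordon's inequality.) For compact sets $X,Y$ of unit vectors and a standard normal vector $g$,
$$\mathbb E\min_{v\in Y}\max_{u\in X}u^\top Av\ \ge\ \mathbb E\max_{u\in X}g\cdot u-\mathbb E\max_{v\in Y}g\cdot v .$$

Let $\sigma=\sqrt{1-\rho^2}$ and $L(N)=\ln(2en/N)$. For $1\le N\le 2n$ we have $NL(N)\ge\max(N,\ln n)$, so for each fixed $\gamma>0$,
$$\sum_{N=1}^{2n}e^{-\gamma NL(N)}\to0. \tag{1}$$
For matrices $U,W$, the variance of $\langle U,A\rangle+\langle W,B\rangle$ is
$$D(U,W)=|U|^2+|W|^2+2\rho\langle U,W\rangle .$$

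The first estimate limits what can be gained by choosing rows and columns after seeing the game.

**Lemma 1** *For each $\eta>0$ there is a constant $C=C(\rho,\eta)$ such that the following holds whp. For all nonempty sets $I,J$ of rows and columns, with $N=\#I+\#J$, and all matrices $U,W$ of rank at most 2 that vanish outside $I\times J$,*
$$\big(\langle U,A\rangle+\langle W,B\rangle\big)^2\le D(U,W)\,N\,\big((2+\eta)L(N)+C\big).$$

*Proof.* Fix $I,J$, and let $F$ be the supremum of $\langle U,A\rangle+\langle W,B\rangle$ over such matrices with $D(U,W)\le1$. Writing $B=\rho A+\sigma G$, with $G$ independent of $A$, shows that $F$ is 1-Lipschitz in $(A,G)$.

We have $|U|,|W|\le(1-|\rho|)^{-1/2}$. The rank condition gives $\langle U,A\rangle\le\sqrt2\,|U|\,\|A_{IJ}\|$, and likewise for $W$. So $\mathbb EF\le C_0\sqrt N$ for some $C_0=C_0(\rho)$. Therefore
$$F\le C_0\sqrt N+\sqrt{(2+\eta/2)NL(N)}$$
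except with probability $e^{-(1+\eta/4)NL(N)}$. There are at most $\binom{2n}{N}\le e^{NL(N)}$ pairs $I,J$ for each $N$. Now apply (1) and square. ∎

The second estimate says that a concentrated strategy always leaves the opponent a good reply.

**Lemma 2** *For each $\eta>0$ there is a constant $L_0$ such that whp every mixed strategy $y$ with $L(|y|^{-2})\ge L_0$ satisfies*
$$\max_i\,(Ay)_i\ \ge\ (1-\eta)\,|y|\sqrt{2L(|y|^{-2})}.$$
*The same holds with $B^\top$ in place of $A$.*

*Proof.* Fix an integer $M\le n$ for which $L=L(M)$ is large, and put $k=\lceil ML\rceil$. Let $X$ consist of the indicator vectors of $k$-element sets, divided by $\sqrt k$. Let $Y$ consist of the unit vectors $v$ with $|v|_1\le\sqrt M$.

Split the coordinates into $k$ groups of size at least $\lfloor e^L/(4eL)\rfloor$ and take the largest coordinate of $g$ in each. This gives $\mathbb E\max_X g\cdot u\ge(1-o(1))\sqrt{2kL}$, where $o(1)$ refers to $L\to\infty$.

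For $v\in Y$ and $h=\sqrt{2L}$,
$$g\cdot v\le h\sqrt M+\Big(\sum_j(|g_j|-h)_+^2\Big)^{1/2}.$$
Since $\mathbb E(|g_j|-h)_+^2\le e^{-L}=M/(2en)$, we get $\mathbb E\max_Yg\cdot v\le2\sqrt{ML}$.

By Gordon's inequality and concentration, except with probability $e^{-ML/2}$, every $v\in Y$ has
$$\max_i(Av)_i\ \ge\ k^{-1/2}\max_{u\in X}u^\top Av\ \ge\ (1-o(1))\sqrt{2L}-3 .$$
By (1) this holds whp for all such $M$. Apply it to $v=y/|y|$ with $M=\lceil|y|^{-2}\rceil$. ∎

## 5 Negative correlation

In an equilibrium, every row in use earns $t$ and every column in use earns $s$. By Lemma 2 these payoffs are large when the strategies are concentrated. We add up the equalities with suitable weights and show that the total is more than Lemma 1 allows.

The difficulty is that a strategy may combine a few heavy actions with very many light ones. Applying Lemma 1 to the whole supports then loses too much. We apply it to a random submatrix instead, in which light rows and light columns tend to be kept or discarded together.

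*Proof of Theorem 1.* Put
$$r=-\rho,\qquad \kappa=r/3,\qquad R=\lceil96/r^2\rceil ,$$
and let $\eta>0$ be small in terms of $r$. Fix a game satisfying Lemmas 1 and 2 and $\|A\|,\|B\|\le3\sqrt n$. Consider any equilibrium. By symmetry we may assume $|x|\ge|y|$. Set
$$M=|y|^{-2},\qquad L=L(M),\qquad \hat x=x/|x|,\qquad \hat y=y/|y| .$$
We claim that $L$ is bounded by a constant depending only on $\rho$. Suppose it is large. Since $L(|x|^{-2})\ge L$, Lemma 2 gives
$$t/|y|\ \ge\ (1-\eta)\sqrt{2L},\qquad s/|x|\ \ge\ (1-\eta)\sqrt{2L}. \tag{2}$$
From now on $i$ and $j$ range over the supports of $x$ and $y$.

**Choosing the weights.** For $\theta>0$ let $\phi_i=\min(1,x_i/\theta)$ and $\psi_j=\min(1,y_j/\theta)$. Consider the $R$ values $\theta=2^{-\ell}/M$, $1\le\ell\le R$. The quantities $\theta\phi_i^2=\min(\theta,x_i^2/\theta)$ sum over these values to at most $4x_i$, by two geometric series. The same holds for $\psi_j$ and $y_j$. So we can fix one of these values for which
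$$\theta\,(|\phi|^2+|\psi|^2)\le8/R. \tag{3}$$
Let
$$\alpha=\phi+\kappa\sqrt M\,\hat x,\qquad S=\sum_i\phi_i+\sum_j\psi_j,\qquad K=\kappa\sqrt M/|x| .$$
Then $S\le2/\theta\le2^{R+1}M$ and $K\le M$. The equilibrium equalities and (2) give
$$T:=\alpha^\top A\hat y+\hat x^\top B\psi=\Big(\sum_i\phi_i+K\Big)\frac t{|y|}+\Big(\sum_j\psi_j\Big)\frac s{|x|}\ \ge\ (1-\eta)\sqrt{2L}\,(S+K). \tag{4}$$

**Sampling a submatrix.** Draw an exponential variable $\xi$ of mean 1. Given $\xi$, independently put each row $i$ in $I$ with probability $e^{-\xi(1/\phi_i-1)}$, and each column $j$ in $J$ with probability $e^{-\xi(1/\psi_j-1)}$. This is the standard frailty construction of Clayton's copula [3]. Since $\mathbb Ee^{-z\xi}=1/(1+z)$, row $i$ is kept with probability $\phi_i$ and column $j$ with probability $\psi_j$. Both are kept with probability $\omega_{ij}$, where
$$1/\omega_{ij}=1/\phi_i+1/\psi_j-1 .$$
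On $I\times J$ define
$$U_{ij}=\alpha_i\hat y_j/\omega_{ij},\qquad W_{ij}=\hat x_i\psi_j/\omega_{ij},$$
and set both to zero elsewhere. These matrices have rank at most 2. With expectations now taken only over the sampling,
$$T=\mathbb E\big[\langle U,A\rangle+\langle W,B\rangle\big],\qquad \mathbb EN=S,$$
where $N=\#I+\#J$.

Put $\bar D=\mathbb E\,D(U,W)$. Note that $NL(N)=NL+N\ln(M/N)\le NL+M$. Lemma 1 and the Cauchy–Schwarz inequality therefore give
$$T^2\ \le\ \bar D\,\big((2+\eta)(SL+M)+CS\big)\ \le\ 2L\,\bar D\,\Big(S+\frac{r^2M}{24}\Big). \tag{5}$$
The last step uses $S\le2^{R+1}M$. It holds once $\eta$ is small enough, and $L$ is then large enough, in terms of $r$.

**Bounding the variance.** We have
$$\bar D=\sum_{i,j}\big(\alpha_i^2\hat y_j^2+\hat x_i^2\psi_j^2-2r\,\alpha_i\hat x_i\psi_j\hat y_j\big)/\omega_{ij}.$$
Let $e_x=\sum_i\hat x_i^2(1/\phi_i-1)$ and $e_y=\sum_j\hat y_j^2(1/\psi_j-1)$. Since $1/\phi_i-1\le\theta/x_i$ and $1/\psi_j-1\le\theta/y_j$, both are at most $\theta M\le1/2$.

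The first of the three sums in $\bar D$ is
$$\sum_i\frac{\alpha_i^2}{\phi_i}+|\alpha|^2e_y\ \le\ \sum_i\phi_i+2K+\kappa^2M(1+e_x)+(2|\phi|^2+2\kappa^2M)\,\theta M ,$$
which is at most $\sum_i\phi_i+2K+3\kappa^2M+2M\theta|\phi|^2$. The second is
$$\sum_j\psi_j+|\psi|^2e_x\ \le\ \sum_j\psi_j+M\theta|\psi|^2 .$$
For the third, use $\psi_j/\omega_{ij}\ge1$ and $\alpha_i\ge\kappa\sqrt M\hat x_i$ to get
$$\sum_{i,j}\alpha_i\hat x_i\psi_j\hat y_j/\omega_{ij}\ \ge\ \kappa\sqrt M\,|\hat x|^2\,|\hat y|_1=\kappa M .$$
Combining these with (3),
$$\bar D\ \le\ S+2K+M\big(3\kappa^2-2r\kappa+16/R\big)\ \le\ S+2K-r^2M/6. \tag{6}$$

**The contradiction.** By (4), (5), (6) and the inequality of arithmetic and geometric means,
$$(1-\eta)(S+K)\ \le\ \frac12\Big(\bar D+S+\frac{r^2M}{24}\Big)\ \le\ S+K-\frac{r^2M}{16}.$$
Since $S+K\le(2^{R+1}+1)M$, this is false for small enough $\eta$. Hence $L$ is bounded, which means that $|y|\le C_1/\sqrt n$.

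It follows that $s\le\|B\|\,|x|\,|y|\le3C_1|x|$. Lemma 2 then bounds $L(|x|^{-2})$, so $|x|=O(n^{-1/2})$ as well. Finally, $|t|,|s|\le3\sqrt n\,|x|\,|y|=O(n^{-1/2})$, and a strategy $x$ has at least $|x|^{-2}$ actions in its support. ∎

## 6 Positive correlation

Here pure equilibria are plentiful. The work is to show that no mixed equilibrium gives the row player as much while giving the column player less.

*Proof of Theorem 2.* Let $q(a,b)=b^2+(a-\rho b)^2/\sigma^2$, and let $\mathcal E$ be the ellipse $q\le2$. Each $q(A_{ij},B_{ij})$ is chi-squared with two degrees of freedom, so whp all are at most $(2+o(1))\lambda^2$. By convexity, $(t,s)/\lambda$ lies within $o(1)$ of $\mathcal E$ for every strategy pair. Define
$$(a^*,b^*)=\begin{cases}(\rho+\sigma,\ 1)&\text{if }\rho\le1/\sqrt2,\\ (\sqrt2,\ \sqrt2\rho)&\text{if }\rho\ge1/\sqrt2 .\end{cases}$$

This point is the unique maximizer of $a$ over $\mathcal E\cap\{a\le\rho b+\sigma\}$. In the second case it lies in that set and is the unique maximizer over all of $\mathcal E$. In the first case, $b<1$ forces $a<\rho+\sigma$, while the upper boundary $\rho b+\sigma\sqrt{2-b^2}$ of $\mathcal E$ is strictly decreasing for $b\ge1$.

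**Pure equilibria.** Take $(a,b)$ in the interior of $\mathcal E$ with $a,b>1$. Take a small ball around it on which both coordinates exceed $1+\gamma$, for some $\gamma>0$. The pair $(A_{ij},B_{ij})/\lambda$ falls in this ball with probability at least $n^{-q(a,b)-o(1)}$. So the number of such cells is binomial with mean tending to infinity.

Given that a cell falls in the ball, it fails to be an equilibrium with probability at most $2n\cdot n^{-(1+\gamma)^2}=o(1)$. By Markov's inequality, whp one of these cells is an equilibrium. Since $q(1,1)=2/(1+\rho)<2$, such points $(a,b)$ exist and approach $(a^*,b^*)$. Hence whp the favorite has $t\ge(a^*-o(1))\lambda$, where $a^*>1$.

**The favorite has bounded support.** Let $I,J$ be its supports and $m$ their size. Since $\sum_{i\in I}(Ay)_i=mt$, some column $j$ has $\sum_{i\in I}A_{ij}\ge mt$. Lemma 1, applied to $I\times\{j\}$, gives $t^2\le(1+1/m)(1+o(1))\lambda^2$. So whp $m$ is bounded by a constant.

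**The half-plane constraint.** Let $p=1/|x|\le\sqrt m$ and $p'=1/|y|$, with $\hat x=px$ and $\hat y=p'y$. Put
$$u=\mathbf 1_I+p\,(1/\sigma-1)\,\hat x,\qquad v=\mathbf 1_J-(\rho p/\sigma)\,\hat y .$$
Then
$$u\cdot\hat x=p/\sigma,\qquad v\cdot\hat y=p'-\rho p/\sigma,$$
$$|u|^2=m-p^2+p^2/\sigma^2,\qquad |v|^2=m-2\rho pp'/\sigma+\rho^2p^2/\sigma^2 .$$
These give $D(u\hat y^\top,\hat xv^\top)=2m$. By the equilibrium equalities and Lemma 1,
$$u^\top A\hat y+\hat x^\top Bv=(m-p^2)\,p't+m\,ps+\frac{p^2p'(t-\rho s)}\sigma\ \le\ 2m(1+o(1))\lambda .$$
Now $p't\ge t\ge\lambda$, and $ps\ge(1-o(1))\lambda$ by Lemma 2. Since $p,p'\ge1$, we obtain $t-\rho s\le(\sigma+o(1))\lambda$.

The scaled payoffs of the favorite thus approach $\mathcal E\cap\{a\le\rho b+\sigma\}$, with first coordinate at least $a^*-o(1)$. By compactness they converge in probability to $(a^*,b^*)$, and $b^*=\max(1,\sqrt2\rho)$. ∎

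*Proof of Corollary 1.* The row player's security value is $\min_y\max_i(Ay)_i$. If $L(|y|^{-2})\ge L_0$, the inner maximum is positive by Lemma 2. Otherwise $|y|=O(n^{-1/2})$, and the maximum is at least the average over rows, which is at least $-\|A\|\,|y|/\sqrt n\ge-3|y|$. So $V_{security}\ge-O(n^{-1/2})$, and likewise for the column player.

Next, the largest value of $(A_{ij}+B_{ij})/2$ is $(\sqrt{1+\rho}+o(1))\lambda$ whp. The matrix $A-B$ is independent of $A+B$, so the two payoffs at the maximizing cell differ by $o(\lambda)$ whp. Hence $V_{joint}/\lambda\to\sqrt{1+\rho}$. Now apply Theorems 1 and 2. For $\rho>0$ the limiting ratio is smallest at $\rho=1/\sqrt2$, where it equals $0.765\ldots$ ∎

## 7 Independent payoffs

When $\rho=0$, pure and mixed equilibria compete to be the favorite, and second-order terms decide the contest. Let $\Phi$ and $f$ be the standard normal distribution function and density, and let $Q=1-\Phi$. For fixed $\mu>0$ define $\tau_\mu$ by $nQ(\tau_\mu)=\mu$. Call an equilibrium *$\mu$-high* if $t\ge\tau_\mu$.

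We use the standard estimates $\tau_\mu\sim\lambda$ and $nf(\tau_\mu)\sim\mu\lambda$, and $nQ(\tau_1-z/\lambda)\to e^z$ for fixed $z$. In this section $c$ and $C$ are positive absolute constants that may change from line to line, and $n$ is large in terms of the fixed parameters.

**Lemma 3** *For every $m\ge1$, the expected number of $\mu$-high equilibria with supports of size $m$ is at most $(C\mu)^m/m!$. Moreover:*

*(i) for fixed $m\ge2$, the expected number of these with $|x|>1-\delta$ tends to 0 with $\delta$, uniformly in large $n$;*

*(ii) for fixed $m$ and $\eta>0$, the expected number with $s>(1+\eta)\lambda|x|$ tends to 0 with $n$.*

*Proof.* For an $m\times m$ standard normal matrix $H$, the vector $H^{-1}\mathbf 1$ is distributed as $\zeta/|h|$. Here $\zeta$ is uniform on the unit sphere and $h\sim N(0,1/m)$ is independent of it. This follows from rotation invariance on both sides, because $|H^{-1}e_1|$ is the reciprocal of the distance from the first row to the span of the others.

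Fix supports $I,J$ of size $m$. The conditions on $A$ and on $B$ are independent, and we bound their probabilities separately.

The conditions on $B$ are that a positive $x$ equalizes the columns in $J$ and that no other column earns more. They have probability
$$P_B=2^{1-m}\,\mathbb E\,\Phi(h)^{n-m}. \tag{7}$$
In this formula $h$ represents $s/|x|$, and $x/|x|$ is uniform on the positive part of the sphere, independently of $h$.

The density of $h$ is $\sqrt m\,e^{-(m-1)h^2/2}f(h)$. For $h\le\lambda$ we have $e^{-h^2/2}\le C\lambda Q(h)$. Also
$$\binom nm\int Q^{m-1}\Phi^{n-m}f\,dh=\frac1m,\qquad \binom nm\Pr(h>\lambda)\le n^me^{-m\lambda^2/2}=1 .$$
Hence $\binom nmP_B\le C^m\lambda^{m-1}$.

Write $\tau=\tau_\mu$. The conditions on $A$ imply that $A_{IJ}^{-1}\mathbf 1=y/t$ is positive and has $\ell_1$ norm at most $1/\tau$. So their probability satisfies
$$P_A\ \le\ \Pr(\zeta>0,\ |h|\ge\tau|\zeta|_1)\ \le\ \tau^{-1}\,\mathbb E\big[\mathbf 1_{\zeta>0}\,e^{-m\tau^2|\zeta|_1^2/2}\big].$$
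At the cost of a factor $m$, assume the first coordinate of $\zeta$ is largest. Write $\zeta\propto(1,w)$ with $w\in[0,1]^{m-1}$. Then
$$|\zeta|_1^2=\frac{(1+\sum w_j)^2}{1+|w|^2}\ \ge\ 1+\sum w_j .$$
Surface measure is at most $dw$ in these coordinates, and the sphere has area at least $1/m!$. Therefore
$$P_A\ \le\ m\cdot m!\ \tau^{-1}e^{-m\tau^2/2}\Big(\frac2{m\tau^2}\Big)^{m-1}\ \le\ C^m\tau^{1-2m}e^{-m\tau^2/2}.$$
Since $ne^{-\tau^2/2}\le C\mu\tau$, we get $\binom nmP_A\le(C\mu)^m\tau^{1-m}/m!$. Multiplying the two bounds proves the first claim.

Part (i) follows from the uniform distribution of $x/|x|$, because $|x|>1-\delta$ confines this direction to small neighborhoods of the coordinate axes. Part (ii) follows from $\binom nm\Pr(h>(1+\eta)\lambda)\le n^{-2\eta m}$. ∎

**Lemma 4** *For each $\epsilon>0$ there is a $\mu$ such that, for large $n$, a $\mu$-high equilibrium exists with probability at least $1-\epsilon$.*

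*Proof.* Fix a large constant $k$. We look for a column whose two best rows are nearly tied, and break the tie with a small weight on a second column.

Let $X_1>X_2>X_3$ be the largest entries in a column of $A$. Call the column *close* if
$$X_2\ge\tau_1,\qquad X_1-X_2\le k/\lambda^2,\qquad X_3\le X_2-1/\lambda,$$
and at most $\lambda$ of its entries exceed $\tau_1-3k/\lambda$.

On $[\tau_1,\tau_1+2/\lambda]$ we have $f\ge c\lambda/n$, and $\Phi(\tau_1-1/\lambda)^n\ge c$. Integrating over $X_2\in[\tau_1,\tau_1+1/\lambda]$ shows that the three displayed conditions have probability at least
$$c\,n^2\cdot\frac1\lambda\cdot\frac k{\lambda^2}\cdot\Big(\frac\lambda n\Big)^2=\frac{ck}\lambda .$$
The remaining condition concerns a binomial variable of bounded mean, and fails with probability $o(1/\lambda)$.

So whp there are at least $N=\lfloor ckn/\lambda\rfloor$ close columns. Take the first $N$. Their pairs of top rows are independent and uniform, so the expected number of overlaps between these pairs is $O(N^2/n)=o(N)$. Whp we can therefore retain $N/2$ close columns whose pairs of top rows are disjoint.

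Let $j$ be a close column, with best row $i$ and second-best row $i'$. Call another column $j'$ a *partner* of $j$ if:

- $A_{ij'}\in[0,1]$ and $A_{i'j'}\ge2$;
- its entries are at most $\sqrt\lambda$ in the rows where column $j$ exceeds $\tau_1-3k/\lambda$;
- all its entries are at most $2\lambda$.

Given column $j$, the other columns are partners independently, each with probability at least $c$. By the Chernoff bound, whp every close column has at least $cn$ partners.

For a partner $j'$, put $y=(e_j+we_{j'})/(1+w)$, where
$$w=\frac{X_1-X_2}{A_{i'j'}-A_{ij'}}\le\frac k{\lambda^2}.$$
Rows $i$ and $i'$ tie against $y$. No other row catches up with them, since $w\sqrt\lambda<1/\lambda$ and $2\lambda w<3k/\lambda$. Their payoff is at least $\tau_1/(1+w)\ge\tau_1-k/\lambda\ge\tau_\mu$, where $\mu=2e^k$.

Now condition on $A$, and consider the $n$ points $(B_{il},B_{i'l})$ in the plane. Suppose points $j$ and $j'$ span an edge of their convex hull with positive outer normal. Then that normal, scaled to a mixed strategy, forms a $\mu$-high equilibrium with $y$. For given $j'$, this event has the probability (7) with $m=2$. Integrating over $h\in[\tau_1,\tau_1+1/\lambda]$ shows that this is at least $c\lambda/n^2$.

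A point lies on at most two edges, so column $j$ succeeds with some partner with probability at least $c\lambda/n$. The retained columns use disjoint rows of $B$, so they succeed independently. All of them fail with probability at most $(1-c\lambda/n)^{N/2}\le e^{-ck}$. Taking $k$ large completes the proof. ∎

*Proof of Theorem 3.* Fix $\epsilon>0$, and choose $\mu$ by Lemma 4. By Lemma 3 there is an $m_0$ such that, with probability at least $1-2\epsilon$, the favorite is $\mu$-high and has support size at most $m_0$. On this event, Lemma 2 and Lemma 3(ii) give
$$V_{selfPlay}=(1+o(1))\,\lambda\,|x|,\qquad m_0^{-1/2}\le|x|\le1,$$
apart from probability $o(1)$. This proves tightness and $0<Z\le1$.

With probability tending to $1/e$ there is no pure equilibrium [5]. By Lemma 3(i), we can choose $\delta>0$ so that a $\mu$-high equilibrium with support size between 2 and $m_0$ and $|x|>1-\delta$ exists with probability at most $\epsilon$. Hence $\Pr(Z<1)\ge1/e-3\epsilon$. Since $\epsilon$ is arbitrary, $\Pr(Z<1)\ge1/e$.

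Finally, take $\mu$ to be a small constant. Let $j(i)$ be the column player's best response to row $i$, which depends only on $B$. Some $A_{i,j(i)}$ exceeds $\tau_\mu$ with probability at least $\mu/2$. Given the first such $i$, no other entry of its column exceeds $\tau_\mu$ with probability at least $1-\mu\ge1/2$. So a pure $\mu$-high equilibrium exists with probability at least $\mu/4$.

By Lemma 3, a $\mu$-high equilibrium that is not pure exists with probability at most $C\mu^2$. For small $\mu$, the favorite is therefore pure with probability bounded away from zero. In that case $s\ge(1-o(1))\lambda$ by Lemma 2, so $\Pr(Z=1)>0$. ∎

## 8 Conclusions and Future Work

We set out to measure how much the self-play criterion of [11] demands in large covariant games. When the payoffs are positively correlated, it demands most of the available gains from cooperation. When they are negatively correlated, however slightly, it demands almost nothing beyond safety, although large gains from cooperation remain available. On those games, meeting the criterion is no evidence that an algorithm has learned to cooperate. A benchmark defined from the feasible payoffs, such as $V_{joint}$, would separate the algorithms that cooperate from those that do not.

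Several questions remain. We have not proved a matching lower bound of order $n^{-1/2}$ on the payoffs in Theorem 1. Our constant there grows very rapidly as $\rho$ approaches zero, and it would be useful to locate the transition when $\rho$ shrinks with $n$. For $\rho=0$ we have shown that there is no deterministic limit, but we have not identified a limiting law. We would also like to know whether the collapse persists for other payoff distributions and for more than two players.
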